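\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BS}{{\mathbb S}}
\newcommand{\hR}{\widehat{\mathbb R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
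\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Positive real odd functions with prescribed poles and zeros]{Positive real odd rational matrix functions with prescribed poles and zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A scalar positive real odd function is determined up to a positive factor by its poles and zeros, and these are restricted only by symmetry and interlacing. For matrix functions, ter Horst and Naud\'e obtained necessary interlacing inequalities. We give necessary and sufficient conditions, allowing arbitrary multiplicities, coinciding poles and zeros, and poles and zeros at $0$ and $\infty$. We then describe the set of all functions with given poles and zeros. It is a smooth manifold of explicitly known dimension, it has one, two or four connected components, and up to congruence all its elements are produced by a recursive construction. Finally, we determine the least number of gyrators with which given poles and zeros can be realized.
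\end{abstract}

\maketitle

\section{Introduction}

Foster's reactance theorem \cite{F24} describes the impedances of one-port circuits of inductors and capacitors, that is, the scalar positive real odd functions, by means of their natural frequencies. It makes three assertions. The poles and zeros are simple, lie symmetrically on $i\BR\cup\{\infty\}$ and alternate there; every such configuration occurs; and the functions with a given configuration are the positive multiples of one of them. In this paper we obtain the multi-port form of all three assertions.

The impedances of lossless $m$-ports, which may also contain transformers and gyrators, form the class $\PRO_m$ of real rational $m\times m$ matrix functions $F$ with
\begin{equation}\label{PRO}
\re F(z)\geq 0\quad\mbox{for }\re z>0,\qquad F(-z)^T=-F(z).
\end{equation}
See \cite{AV73} for the classical theory and \cite{tHMVW26} for recent work on realization and interpolation. If $F\in\PRO_m$ and $\det F\not\equiv0$, then $F^{-1}\in\PRO_m$, and the zeros of $F$ are by definition the poles of $F^{-1}$. For $m>1$ a point can be a pole and a zero at once.

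List the finite poles $i\alpha_j$ and the finite zeros $i\beta_j$ in increasing order, with multiplicities. Let $m_1$ and $m_3$ be the multiplicities of $\infty$ as a pole and as a zero, and put $m_2=m-m_1-m_3$, which is even. From a minimal realization of $F^{-1}$, ter Horst and Naud\'e \cite[Theorem 6.4]{tHN20} deduced
\begin{equation}\label{weak}
\beta_{j-m_2/2-m_3}\leq\alpha_j\leq\beta_{j+m_2/2+m_1},
\end{equation}
where $\beta_l$ is $-\infty$ below the range of the index $l$ and $+\infty$ above it. In particular, at most $m$ zeros lie strictly between two consecutive poles. This is a partial form of Foster's first assertion. The inequalities \eqref{weak} are not sufficient for the existence of $F$.

In Theorem \ref{T:exist} we determine exactly which poles and zeros occur. One way to state the answer is that all inequalities in \eqref{weak} must be strict, and that there is no further restriction; see Corollary \ref{C:strict}. Our main result, Theorem \ref{T:structure}, replaces Foster's third assertion. The functions with given poles and zeros always form a smooth manifold, also when multiplicities are high or poles and zeros coincide. We compute its dimension and show that its only discrete invariants are the signs of the Pfaffians of $F(0)$ and $F(\infty)$, as far as these matrices exist and are invertible. Proposition \ref{P:step} constructs all its elements up to congruence. In Theorem \ref{T:gyr} we minimize the number of gyrators over this manifold.

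The closest other work concerns the existence question. Reiffenstein \cite{R22} proved that the poles and zeros of the determinant of an $m\times m$ meromorphic Herglotz function satisfy an interlacing condition of order $m$, and characterized such functions through their principal minors. Converses of the weak interlacing inequalities are due to Fan and Pall \cite{FP57} for compressions, and to Thompson \cite{T76} and Glebsky and Rivera \cite{GR08} for perturbations of low rank. We compare these results with ours in Remark \ref{R:earlier}. We are not aware of an earlier description of the set of solutions.

The proofs use realizations with an orthogonal state matrix, in which $\infty$ plays no special role. For these the inverse is given by a single formula (Theorem \ref{T:inv}), and adding a port amounts to multiplying by a reflection.

\section{Preliminaries about poles, zeros and realizations}\label{S:pre}

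We view $\hR=\BR\cup\{\infty\}$ as an oriented circle, with $-\infty=\infty$ and $i\infty=\infty$. The letter $\tau$ always stands for one of the points $0$ and $\infty$. A {\em divisor} is an even function $p:\hR\to\{0,1,2,\ldots\}$ with finite support, and $|p|=\sum_{\om\in\hR}p(\om)$. The indicator function of a set $X$ is $\one_X$. Put
\[
\psi_\om(z)=\frac{1-i\om z}{z-i\om}=-i\om+\frac{1+\om^2}{z-i\om}\quad(\om\in\BR),\qquad\psi_\infty(z)=z.
\]

By \cite[Theorem 3.1]{tHN20}, every $F\in\PRO_m$ is the sum of a real skew-symmetric constant and a function $zM+B^T(zI-A)^{-1}B$, with real matrices $M\geq0$, $A=-A^T$ and $B$ such that $(A,B)$ is controllable. Diagonalizing $A$ gives a finite sum
\begin{equation}\label{Foster}
F(z)=D+\sum_{\om\in\hR}\psi_\om(z)G_\om,\qquad D=-D^T\in\BR^{m\times m},\quad G_\om=\overline{G_{-\om}}\geq0.
\end{equation}
Conversely, each such sum satisfies \eqref{PRO}. The coefficients are determined by $F$, and we use them to topologize sets of functions with fixed poles.

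The {\em pole divisor} of $F$ is $p_F(\om)=\rank G_\om$. By controllability this equals $\dim\kr(A-i\om I)$ for $\om\in\BR$, and it equals $\rank M$ for $\om=\infty$, so it is the multiplicity used in \cite{tHN20}. If $\det F\not\equiv0$, we write $G_\om^\times$ for the coefficients of $F^{-1}$ and call $q_F=p_{F^{-1}}$ the {\em zero divisor} of $F$. Our object of study is
\[
\PRO_m(p,q)=\{F\in\PRO_m:\ \det F\not\equiv0,\ p_F=p,\ q_F=q\}.
\]
In this notation, Foster's theorem says that $\PRO_1(p,q)$ is nonempty precisely when $p$ and $q$ are the indicator functions of disjoint nonempty sets that alternate on $\hR$, and that it then consists of the positive multiples of one function.

Let $U\in O(n)$ be a real orthogonal matrix. Let $P_\om$ be the orthogonal projection of $\BC^n$ onto the eigenspace of $U$ for $(1+i\om)/(1-i\om)$, this number being $-1$ for $\om=\infty$. The divisor $\si_U(\om)=\rank P_\om$ determines the conjugacy class of $U$ in $O(n)$, and every divisor $p$ with $|p|=n$ is of this form. We write $\cH_\om(U)$ for the space of real vectors in $\ran P_\om+\ran P_{-\om}$. With $w=(1-z)/(1+z)$, set
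\[
\Psi_U(z)=(I+wU)(I-wU)^{-1}=\sum_{\om\in\hR}\psi_\om(z)P_\om.
\]
For $B\in\BR^{n\times m}$ and $D=-D^T\in\BR^{m\times m}$ define
\begin{equation}\label{real}
F_{B,D}(z)=D+B^T\Psi_U(z)B,
\end{equation}
and let $\cK$ be the smallest $U$-invariant subspace of $\BR^n$ containing $\ran B$. Thus $(U,B)$ is controllable when $\cK=\BR^n$.

\begin{lemma}\label{L:real}
Let $U\in O(n)$.
\begin{itemize}
\item[(i)] $F=F_{B,D}$ is in $\PRO_m$, and $p_F=\si_{U|\cK}\leq\min(\si_U,m)$.
\item[(ii)] Every $F\in\PRO_m$ with $p_F\leq\si_U$ is of the form \eqref{real}.
\item[(iii)] If $0\neq f\in\PRO_1$ and $p_f\leq\si_U$, then
\[
\BS(U,f)=\{u\in\BR^n:\ u^T\Psi_Uu=f\}
\]
is a product of spheres about the origin, one in $\cH_\om(U)$ for each $\om\in[0,\infty]$ with $p_f(\om)=1$. Their radii are positive.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
The function \eqref{real} has the form \eqref{Foster} with $G_\om=(P_\om B)^*(P_\om B)$, and the complexification of $\cK$ is $\bigoplus_\om\ran P_\om B$. This gives (i). For (ii), factor $G_\om=B_\om^*B_\om$ with $\ran B_\om\subset\ran P_\om$ and $B_{-\om}=\overline{B_\om}$, and take $B=\sum_\om B_\om$. In (iii) the condition on $u$ is that $\|P_\om u\|^2$ equals the coefficient of $\psi_\om$ in $f$, for every $\om$.
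\end{proof}

\section{Inversion}\label{S:inv}

Fix $U\in O(n)$. The next theorem takes the place of \cite[Theorems 5.5 and 5.6]{tHN20}. It is the usual state space inversion formula, applied at $z=1$. The form of the matrix $W$ is known in numerical linear algebra as a basis-kernel representation \cite{SB95}.

\begin{theorem}\label{T:inv}
Let $F=F_{B,D}$ and $\De=F(1)=D+B^TB$. Then $\det F\not\equiv0$ if and only if $\De$ is invertible. In that case put
\[
C=B\De^{-1},\qquad W=I-2CB^T,\qquad V=WU.
\]
Then $W$ and $V$ are orthogonal, and
\begin{equation}\label{inv}
F^{-1}=\tfrac12(\De^{-1}-\De^{-T})+C^T\Psi_VC,\qquad
\det F=\det\De\,\frac{\det(I-wV)}{\det(I-wU)}.
\end{equation}
Moreover, $\cK$ is the smallest $V$-invariant subspace containing $\ran C=\ran B$, and
\begin{equation}\label{balance}
q_F=\si_{V|\cK},\qquad \si_V-q_F=\si_U-p_F.
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof]
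If $x$ is real and $\De x=0$, then $\|Bx\|^2=x^T\De x=0$. Hence $Bx=0$ and $Dx=0$, so $F(z)x\equiv0$. This proves the nontrivial half of the first claim.

Let $\De$ be invertible. From $\De+\De^T=2B^TB$ we get
\begin{equation}\label{CW}
2C^TC=\De^{-1}+\De^{-T},\qquad C^TW=-\De^{-1}B^T.
\end{equation}
Thus $W^TW=W-2BC^TW=I$. We have $F=\De+2wB^TU(I-wU)^{-1}B$ and $V=U-2B\De^{-1}B^TU$. Taking Schur complements gives the determinant in \eqref{inv} and
\[
F^{-1}=\De^{-1}-2w\De^{-1}B^TU(I-wV)^{-1}C=\De^{-1}+2wC^TV(I-wV)^{-1}C,
\]
which by \eqref{CW} is the first formula in \eqref{inv}. Since $\ran(V-U)\subset\ran B$, a subspace containing $\ran B$ is invariant for $U$ if and only if it is invariant for $V$. Finally, $V=U$ on $\cK^\perp$, so \eqref{balance} follows from Lemma \ref{L:real}(i).
\end{proof}

Let $\cR_m$ be the set of pairs $(B,D)$ for which $\De$ is invertible. An invertible $T\in\BR^{m\times m}$ acts on $\cR_m$ by $(B,D)\cdot T=(BT,T^TDT)$. This replaces $F$ by the {\em congruent} function $T^TFT$ and $C$ by $CT^{-T}$, and it does not change $V$, $p_F$ or $q_F$. For $m=1$ and $B=u\neq0$, the matrix $W$ is the reflection $R_u=I-2uu^T/\|u\|^2$.

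For $m\geq2$, the {\em truncation} $(B',D')$ of $(B,D)$ is obtained by deleting the last column of $B$ and the last row and column of $D$. All objects belonging to $(B',D')$ carry a prime; thus $F'$ is the leading $(m-1)\times(m-1)$ block of $F$. In the other direction, for $(B',D')\in\cR_{m-1}$, $u\in\BR^n$ and $x\in\BR^{m-1}$ we define
\[
\Lambda(B',D',u,x)=\left(\mat{B'&u},\mat{D'&-B'^Tu\\u^TB'&0}\right)\cdot\mat{I&x\\0&1}.
\]
We write $e_m$ for the last standard basis vector of $\BR^m$.

\begin{lemma}\label{L:port}
For $u\neq0$ the pair $(B,D)=\Lambda(B',D',u,x)$ lies in $\cR_m$ and has truncation $(B',D')$. With $f=u^T\Psi_{V'}u$ we have
\begin{equation}\label{port}
V=R_uV',\qquad e_m^TF^{-1}e_m=1/f,\qquad\si_V-q_f=\si_{V'}-p_f.
\end{equation}
Every $(B,D)\in\cR_m$ with $Ce_m\neq0$ is of this form.
\end{lemma}

\begin{proof}[\bf Proof]
The factor $\sbm{I&x\\0&1}$ does not affect $(B',D')$, $V$ or $Ce_m$, so let $x=0$. Then
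\[
\De=\mat{\De'&0\\2u^TB'&\|u\|^2},\qquad C=\mat{R_uC'&u/\|u\|^2}.
\]
Hence $W=R_u-2R_uC'B'^T=R_uW'$ and $e_m^TF^{-1}e_m=u^T\Psi_Vu/\|u\|^4$. The last two identities in \eqref{port} now follow from Theorem \ref{T:inv}, applied to the scalar function $f$ with state matrix $V'$.

If $(B,D)\in\cR_m$ and $Ce_m\neq0$, then $\det\De'/\det\De=e_m^T\De^{-1}e_m=\|Ce_m\|^2\neq0$. So a suitable matrix $\sbm{I&x\\0&1}$ transforms $(B,D)$ into a pair whose matrix $\De$ has upper right block zero. That pair is $\Lambda(B',D',u,0)$ for some $u\neq0$.
\end{proof}

\section{Poles and zeros of $\PRO_m$ functions}\label{S:exist}

Let $p$ and $q$ be divisors with $|p|=|q|$. Define an odd function $s$ on $\hR$ by $s(0)=s(\infty)=0$ and
\[
s(\om)=q(\om)-p(\om)+\sum_{|t|<\om}\big(q(t)-p(t)\big),\qquad0<\om<\infty.
\]
It is the only odd step function on $\hR$ whose one-sided limits satisfy
\begin{equation}\label{jump}
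s(\om\pm)=s(\om)\pm\big(q(\om)-p(\om)\big),\qquad\om\in\hR.
\end{equation}
Conversely, if some step function satisfies \eqref{jump}, then adding its jumps gives $|p|=|q|$. Put
\[
\mu(\om)=|s(\om)|+p(\om)+q(\om).
\]
By \eqref{jump}, all the numbers $\mu(\om)$ and $s(\om\pm)$ have the same parity. We call $(p,q)$ {\em $m$-admissible} if
\begin{equation}\label{adm}
|p|=|q|,\qquad p(0)+q(0)\equiv m\pmod 2,\qquad\mu(\om)\leq m\quad\mbox{for all }\om\in\hR.
\end{equation}
This condition is symmetric in $p$ and $q$. For $m=1$ it is Foster's alternation condition.

\begin{theorem}\label{T:exist}
Let $p$ and $q$ be divisors. Then $\PRO_m(p,q)$ is nonempty if and only if $(p,q)$ is $m$-admissible.
\end{theorem}

\begin{remark}\label{R:earlier}
The determinant of $F$ only records $q-p$, so its interlacing property from \cite{R22} does not restrict coinciding poles and zeros. In view of Theorem \ref{T:inv}, the nearest matrix result is \cite[Theorem 4]{GR08}, which gives the possible spectra of two unitary matrices whose difference has bounded rank. It is proved by rank one steps, an idea that we use too. For complex functions with disjoint poles and zeros it leads to essentially the inequalities in \eqref{adm}. However, the matrices in \cite{FP57,T76,GR08} may have a common direct summand, which is invisible in the transfer function. Theorem \ref{T:exist} requires every common eigenvalue to survive in a minimal realization, and it requires this realization to be real.
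\end{remark}

\begin{proof}[\bf Proof of necessity part of Theorem \ref{T:exist}]
Let $F\in\PRO_m(p,q)$. The matrix $N(\om)=-iF(i\om)$ is Hermitian for real $\om$. Fix $\om_0\in\hR$, and use the local coordinate $t=\om-\om_0$, or $t=-1/\om$ if $\om_0=\infty$. By \eqref{Foster}, $tN$ and $tN^{-1}$ are analytic at $t=0$, where their values are positive multiples of $-G_{\om_0}$ and $G^\times_{\om_0}$, respectively.

By Rellich's theorem \cite[Section II.6]{K66}, an analytic Hermitian matrix function of one real variable is locally diagonalized by an analytic unitary one. Applied to $tN$, this gives $N=Y\diag(\kappa_1,\ldots,\kappa_m)Y^*$ with $Y$ analytic and unitary and the $\kappa_j$ meromorphic in $t$. Exactly $p(\om_0)$ of the $\kappa_j$ have a simple pole with negative residue, and exactly $q(\om_0)$ have a simple zero with positive derivative. The other $m-p(\om_0)-q(\om_0)$ have a finite nonzero value at $t=0$. Let $\tilde s(\om_0)$ be the sum of the signs of these values. Then $m-p-q-|\tilde s|$ is even and nonnegative.

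Away from the poles and zeros, $\tilde s$ is the signature of $N$. So $\tilde s$ is a step function, and the description of the $\kappa_j$ shows that it satisfies \eqref{jump}. Since $N(-\om)=-\overline{N(\om)}$, it is odd outside a finite set, and then everywhere by \eqref{jump}. Hence $|p|=|q|$ and $\tilde s=s$, and \eqref{adm} follows.
\end{proof}

For the converse we add one port at a time, keeping the state matrix fixed. Since a truncation need not be controllable, we work in the following setting. Fix $U\in O(n)$ with $n\geq1$, put
\begin{equation}\label{setting}
p=\min(\si_U,m),\qquad h=\si_U-p,
\end{equation}
and let $(p,q)$ be $m$-admissible. Define
\[
\Ga_m(q)=\{(B,D)\in\cR_m:\ F_{B,D}\in\PRO_m(p,q)\}.
\]
On this set $\si_V=q+h$, by \eqref{balance}.

Let $m\geq2$. Put $Z=\supp q$ and $E=\{\om:p(\om)=m\}$. Then $Z\neq\emptyset$, $Z\cap E=\emptyset$ and $\supp h\subset E$. The components of $\hR\setminus Z$ will be called {\em gaps}. Let $\Pi$ be the collection of all sets $\rho=-\rho$ that consist of one point $\rho_J$ from each gap $J$ and satisfy
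\[
E\subset\rho,\qquad\mu(\om)<m\quad\mbox{for }\om\in\rho\setminus E.
\]
For $\rho\in\Pi$, let $f_\rho$ be the function in $\PRO_1(\one_\rho,\one_Z)$ with $f_\rho(1)=1$, and put
\[
p'=p-\one_E=\min(\si_U,m-1),\qquad q_\rho=q-\one_Z+\one_\rho-\one_E.
\]

\begin{lemma}\label{L:box}
The set $\Pi$ is nonempty. It is a product of open intervals (possibly a single point), with as coordinates the $\rho_J$ for the gaps $J\subset(0,\infty)$ that do not meet $E$. For every $\rho\in\Pi$ the pair $(p',q_\rho)$ is $(m-1)$-admissible.
\end{lemma}

\begin{proof}[\bf Proof]
On a gap $J$ the function $s$ is nonincreasing, and
\begin{equation}\label{mugap}
\mu(\om)=\max\{s(\om-),\,-s(\om+)\}.
\end{equation}
The points of $E$ are those at which $s$ drops from $m$ to $-m$, so $J$ contains at most one of them. At the initial point $a$ and the final point $b$ of $J$, \eqref{jump} and \eqref{adm} give $s(a+)\geq-m+2q(a)>-m$ and $s(b-)\leq m-2q(b)<m$. Hence $\{\om\in J:s(\om+)>-m\}$ is a nonempty open initial segment of $J$, and $\{\om\in J:s(\om-)<m\}$ is a nonempty open final segment. If $J\cap E=\emptyset$, these segments cover $J$, so their intersection $\{\om\in J:\mu(\om)<m\}$ is a nonempty open arc. If $J$ contains a point $\tau$, symmetry forces $\rho_J=\tau$. This choice is allowed, since $\mu(\tau)=p(\tau)$ and, again by symmetry, $J\cap E\subset\{\tau\}$. The other gaps come in pairs $\pm J$ with $J\subset(0,\infty)$. This proves the first two claims.

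Let $s'$ and $\mu'$ belong to $(p',q_\rho)$. Then $s'=s-s_\rho$, where $s_\rho$ belongs to $(\one_\rho,\one_Z)$. The function $s_\rho$ vanishes on $Z\cup\rho$, and in $J$ it is $1$ before $\rho_J$ and $-1$ after $\rho_J$. On $Z\cup E$ we get $\mu'=\mu-1$, which also settles the parity. On $\rho\setminus E$ we have $\mu\leq m-2$ by parity, so $\mu'=\mu+1\leq m-1$. If $\om\in J$ precedes $\rho_J$, then $s(\om+)\geq s(\rho_J-)>-m$, so $s(\om+)\geq2-m$ and, as in \eqref{mugap},
\[
\mu'(\om)=\max\{s(\om-)-1,\,1-s(\om+)\}\leq m-1.
\]
The points after $\rho_J$ are treated in the same way.
\end{proof}

By \eqref{balance}, a pair $(B',D')\in\Ga_{m-1}(q_\rho)$ satisfies
\begin{equation}\label{specV'}
\si_{V'}=q+h-\one_Z+\one_\rho.
\end{equation}
So $\BS(V',f_\rho)$ is a nonempty product of spheres in the spaces $\cH_{\rho_J}(V')$. Let $\Ga^\circ$ be the set of all pairs
\begin{equation}\label{generic}
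\Lambda(B',D',tu,x),\qquad\rho\in\Pi,\quad(B',D')\in\Ga_{m-1}(q_\rho),\quad u\in\BS(V',f_\rho),
\end{equation}
with $t>0$ and $x\in\BR^{m-1}$. Up to congruence, these are all the solutions.

\begin{proposition}\label{P:step}
Let $m\geq2$. Then $\Ga^\circ\subset\Ga_m(q)$. Conversely, for each $(B,D)\in\Ga_m(q)$ there is a dense open set $\Omega\subset\BR^m$ such that $(B,D)\cdot T\in\Ga^\circ$ whenever $T^{-T}e_m\in\Omega$.
\end{proposition}

\begin{proof}[\bf Proof]
For the pair \eqref{generic}, formulas \eqref{port} and \eqref{specV'} give $\si_V=q+h$. Since $F'$ is a block of $F$, we have $p'\leq p_F\leq p$. For $\om\in E$, \eqref{balance} gives $p_F(\om)\geq\si_U(\om)-\si_V(\om)=p(\om)$. Thus $p_F=p$, and then $q_F=q$ by \eqref{balance}.

Now let $(B,D)\in\Ga_m(q)$ and $F=F_{B,D}$. Let $\Omega$ consist of the $v\in\BR^m$ with
\[
G_\om^\times v\neq0\quad\mbox{for }\om\in Z,\qquad v\notin\ran G_\om\quad\mbox{whenever }0<p(\om)<m.
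\]
This excludes finitely many proper subspaces. Suppose $v=T^{-T}e_m\in\Omega$. Then $Cv\neq0$, so $(B,D)\cdot T=\Lambda(B',D',u,x)$ by Lemma \ref{L:port}. The function $f=u^T\Psi_{V'}u$ satisfies $1/f=v^TF^{-1}v$, whence $q_f=\one_Z$. By Foster's theorem $p_f=\one_\rho$, where $\rho=-\rho$ has one point in each gap.

The first $m-1$ columns of $T$ span $v^\perp$. Restricting the semidefinite form $G_\om$ to $v^\perp\subset\BC^m$ lowers its rank by one if $\kr G_\om\subset v^\perp$, that is, if $v\in\ran G_\om$, and preserves its rank otherwise. So $p_{F'}=p'$. Now \eqref{balance} and \eqref{port} give $q_{F'}=q-\one_Z+\one_\rho-\one_E$. Since this is nonnegative, $E\subset\rho$. At a point $\om\in\rho\setminus E$, the necessity part of Theorem \ref{T:exist}, applied to $F'$, gives $\mu(\om)+1\leq m-1$. Hence $\rho\in\Pi$, $(B',D')\in\Ga_{m-1}(q_\rho)$ and $u/\|u\|\in\BS(V',f_\rho)$.
\end{proof}

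\begin{proof}[\bf Proof of sufficiency part of Theorem \ref{T:exist}]
In the setting \eqref{setting}, the set $\Ga_m(q)$ is nonempty. For $m=1$ this follows from Foster's theorem and Lemma \ref{L:real}(ii), and for $m\geq2$ it follows by induction from Lemma \ref{L:box} and Proposition \ref{P:step}. Given an $m$-admissible pair with $p\neq0$, apply this to a matrix $U$ with $\si_U=p$. If $p=q=0$, then $m$ is even and any invertible skew-symmetric constant will do.
\end{proof}

We now return to the notation of \eqref{weak}.

\begin{corollary}\label{C:strict}
Let $m=m_1+m_2+m_3$ with integers $m_l\geq0$ and $m_2$ even. Let $\alpha_1\leq\cdots\leq\alpha_k$ and $\beta_1\leq\cdots\leq\beta_{k+m_1-m_3}$ be real sequences, each symmetric about $0$. There is an invertible $F\in\PRO_m$ with finite poles $i\alpha_j$, finite zeros $i\beta_j$, $p_F(\infty)=m_1$ and $q_F(\infty)=m_3$ if and only if
\begin{equation}\label{strict}
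\beta_{j-m_2/2-m_3}<\alpha_j<\beta_{j+m_2/2+m_1},\qquad j=1,\ldots,k.
\end{equation}
In that case, for all real $a<b$,
\begin{equation}\label{arc}
\#\{j:a\leq\beta_j\leq b\}\leq m+\#\{j:a<\alpha_j<b\}.
\end{equation}
\end{corollary}

\begin{proof}[\bf Proof]
The divisors $p$ and $q$ defined by the data satisfy $|p|=|q|$, and $m-\mu(\infty)=m_2$ is even and nonnegative. Summing the jumps \eqref{jump} from $\infty$ onwards shows that, for $\om\in\BR$, the inequalities $\pm s(\om)+p(\om)+q(\om)\leq m$ read
\begin{align*}
\#\{j:\beta_j\leq\om\}-\#\{j:\alpha_j<\om\}&\leq m_2/2+m_1,\\
\#\{j:\alpha_j\leq\om\}-\#\{j:\beta_j<\om\}&\leq m_2/2+m_3.
\end{align*}
It is enough to test the first at the points $\beta_j$ and the second at the points $\alpha_j$, and this gives \eqref{strict}. Adding the first for $\om=b$ to the second for $\om=a$ gives \eqref{arc}.
\end{proof}

\begin{remark}
By \eqref{arc}, the bound $m$ on the number of zeros between consecutive poles holds for the closed interval. In \cite[Example 6.5]{tHN20} a numerical computation suggests that there can be $m$ zeros in the open interval and further zeros at its endpoints. This must be an effect of rounding. In that example $m=p(1)=2$, so $q(1)=0$.
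\end{remark}

\section{The set of functions with prescribed poles and zeros}\label{S:structure}

For a divisor $p$ put
\[
c(p)=\binom{p(0)}2+\binom{p(\infty)}2+\sum_{0<\om<\infty}p(\om)^2.
\]
This is the dimension of the centralizer in $O(n)$ of a matrix $U$ with $\si_U=p$, and so the codimension of its conjugacy class. If $\tau$ is neither a pole nor a zero of $F$, then $F(\tau)$ is real, skew-symmetric and invertible, so its Pfaffian $\Pf F(\tau)$ is nonzero. This section is devoted to the following theorem.

\begin{theorem}\label{T:structure}
Let $(p,q)$ be $m$-admissible, with $n=|p|\geq1$, and let $\cT$ be the set of $\tau\in\{0,\infty\}$ with $p(\tau)=q(\tau)=0$.
\begin{itemize}
\item[(i)] $\PRO_m(p,q)$ is a smooth submanifold of the space of coefficients in \eqref{Foster}, of dimension
\[
\binom m2+mn-c(p)-c(q).
\]
\item[(ii)] $\PRO_m(p,q)$ has exactly $2^{\#\cT}$ connected components. They are obtained by prescribing the signs of $\Pf F(\tau)$, $\tau\in\cT$, in all possible ways. In particular, $\PRO_m(p,q)$ is connected when $m$ is odd.
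\end{itemize}
\end{theorem}

\begin{remark}
For $m=1$ we have $c(p)+c(q)=n-1$, and the manifold is Foster's ray. If all poles and zeros are simple and different from $0$ and $\infty$, the dimension is $\binom m2+(m-1)n$. For $m\geq2$ and large $n$ this exceeds $m^2$, so that there is a continuum of congruence classes.

That the lossless functions of a fixed degree form a manifold is well known; see \cite{ABG94}. The use of intermediate spectra as coordinates is borrowed from the Gelfand--Tsetlin system of Guillemin and Sternberg \cite{GS83}, and (ii) is in the spirit of Kirwan's connectedness theorem for moment maps \cite{K84}. We do not use these results. The main difficulty in (ii) is that, when poles and zeros coincide, a path has to avoid the realizations that are not minimal.
\end{remark}

\begin{lemma}\label{L:subm}
Let $(B,D)\in\cR_m$ with $(U,B)$ controllable. Then the map $(B,D,S)\mapsto SVS^T$ from $\cR_m\times O(n)$ to $O(n)$ is a submersion at $(B,D,I)$.
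\end{lemma}

\begin{proof}[\bf Proof]
Vary $B$ in an arbitrary direction $\dot B$, and $D$ in the direction $\dot D=\dot B^TB-B^T\dot B$. Then $\dot\De=2\dot B^TB$ and $\dot C=\dot B\De^{-1}-2C\dot B^TC$. By \eqref{CW},
\[
\dot W=-2\dot B\De^{-1}B^T-2C\dot B^TW=2(\dot BC^T-C\dot B^T)W.
\]
So the range of the derivative, multiplied on the right by $V^T$, contains all matrices $\dot BC^T-C\dot B^T$. Varying $S$, we see that it also contains $Y-VYV^T$ for all skew-symmetric $Y$. A skew-symmetric $X$ that is orthogonal to all these matrices in the trace inner product satisfies $XC=0$ and $XV=VX$. By Theorem \ref{T:inv} the pair $(V,C)$ is controllable, so $X=0$.
\end{proof}

\begin{proof}[\bf Proof of part (i) of Theorem \ref{T:structure}]
The positive semidefinite $m\times m$ matrices of rank $k$ form a manifold, of dimension $2mk-k^2$ in the complex case and $mk-\binom k2$ in the real case. In both cases $X\mapsto X^*X$ is a submersion onto it from the $k\times m$ matrices of rank $k$. So $\cM=\{F\in\PRO_m:p_F=p\}$ is a manifold of dimension $\binom m2+mn-c(p)$. Moreover, if $\si_U=p$, then $(B,D)\mapsto F_{B,D}$ is a submersion onto $\cM$ from the open set of pairs with $(U,B)$ controllable.

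The preimage of $\PRO_m(p,q)$ is $\Ga_m(q)$. It consists of the controllable pairs in the open set $\cR_m$ for which $V$ lies in the conjugacy class given by $\si_V=q$. By Lemma \ref{L:subm} the map $(B,D)\mapsto V$ is transversal to this class, so $\Ga_m(q)$ is a submanifold of codimension $c(q)$. As it is a union of fibers, the local sections of the submersion are transversal to it. Hence $\PRO_m(p,q)$ is a submanifold of $\cM$ of codimension $c(q)$.
\end{proof}

For part (ii) we need signs that are also defined when $\tau$ is a pole. Let $X_\tau$ be a fixed matrix whose columns are an orthonormal basis of $\cH_\tau(U)$. Let $\Theta_\tau$ be the constant term in the Laurent expansion of $\Psi_U$ at $z=\tau$; it is real and skew-symmetric. To a pair $(B,D)$ we attach the skew-symmetric matrix
\[
K_\tau=\mat{0&X_\tau^TB\\-B^TX_\tau&D+B^T\Theta_\tau B}.
\]
Its lower right block is the constant term of $F_{B,D}$ at $\tau$. The action of $T$ replaces $K_\tau$ by $(I\oplus T)^TK_\tau(I\oplus T)$.

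\begin{lemma}\label{L:Pf}
For $(B,D)\in\cR_m$, the matrix $K_\tau$ is invertible if and only if $\si_V(\tau)=0$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\tau=0$. Since $G_0=B^TX_0X_0^TB$, a Schur complement gives
\[
\det\mat{zI&X_0^TB\\-B^TX_0&F(z)-G_0/z}=z^{\si_U(0)}\det F(z).
\]
At $z=0$ the left side is $\det K_0$, while by \eqref{inv} the right side vanishes to order exactly $\si_V(0)$. For $\tau=\infty$ use the coordinate $1/z$.
\end{proof}

\begin{lemma}\label{L:indep}
Let $m\geq2$, and let $(p,q)$ be $m$-admissible with $p(0)=p(\infty)=1$. Then some $F\in\PRO_m(p,q)$ has $\ran G_0\neq\ran G_\infty$.
\end{lemma}

\begin{proof}[\bf Proof]
Take $\si_U=p$, and let the unit vector $\xi_\tau$ span $\cH_\tau(U)$. We need $(B,D)\in\Ga_m(q)$ such that $B^T\xi_0$ and $B^T\xi_\infty$ are linearly independent. Fix $\rho\in\Pi$, and note that $p'(0)=p'(\infty)=1$. For $m\geq3$, induction and Lemma \ref{L:real}(ii) give $(B',D')\in\Ga_{m-1}(q_\rho)$ with $B'^T\xi_0$ and $B'^T\xi_\infty$ independent. Any pair \eqref{generic} built on it is then as required.

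Let $m=2$, and take $(b,0)\in\Ga_1(q_\rho)$. Then $V'=R_bU$, and $b$ is orthogonal to neither $\xi_0$ nor $\xi_\infty$. Choose $\lambda\in\BR$ such that $\xi=\xi_0+\lambda\xi_\infty$ is orthogonal to $b$. It is enough to find $u\in\BS(V',f_\rho)$ with $u^T\xi\neq0$, because then $B=\mat{b&u}$ works.

If there is no such $u$, then $\xi$ lies in the orthogonal complement $\cE$ of the spaces $\cH_{\rho_J}(V')$, which is invariant for $V'$ and $V'^T$. Since $V'^T\xi=U^T\xi=\xi_0-\lambda\xi_\infty$, we get $\xi_0\in\cE$. Then $R_b\xi_0=V'\xi_0\in\cE$, so $b\in\cE$ and $\cK'\subset\cE$. Hence $q_\rho=\si_{V'|\cK'}$ vanishes on $\rho$, which means that $\rho=E$. However, $q(0)=1$ by \eqref{adm}, so $s(0+)=0$. Thus $s\leq0$ on the gap that starts at $0$, and this gap contains no point of $E$. This is a contradiction.
\end{proof}

Consider again the setting \eqref{setting}. Let $\ep$ be a family of signs $\ep_\tau$, indexed by the $\tau$ with $q(\tau)+h(\tau)=0$; the index set may be empty. By Lemma \ref{L:Pf}, $\Ga_m(q)$ is the disjoint union of the relatively open sets
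\[
\Ga_m^\ep(q)=\{(B,D)\in\Ga_m(q):\ \ep_\tau\Pf K_\tau>0\mbox{ for each index }\tau\}.
\]
Each of them is invariant under the connected group $SL_m(\BR)$.

\begin{proposition}\label{P:conn}
Every set $\Ga_m^\ep(q)$ is nonempty and connected.
\end{proposition}

\begin{proof}[\bf Proof]
We use induction on $m$. For $m=1$, Foster's theorem and Lemma \ref{L:real}(iii) identify $\Ga_1(q)$ with the product of a half-line and one sphere in each nonzero space $\cH_\om(U)$. Such a sphere is disconnected exactly when $\om=\tau$ and $\si_U(\tau)=1$, which is equivalent to $q(\tau)+h(\tau)=0$. Its two points are then distinguished by the sign of $\Pf K_\tau=X_\tau^TB$.

Let $m\geq2$. We shall twice use the fact that a space is connected if it has a continuous open map with connected fibers onto a connected space. By \eqref{specV'}, the sign families $\ep'$ for $\Ga_{m-1}(q_\rho)$ are indexed by the $\tau$ with $q(\tau)=1$, whatever $\rho\in\Pi$ is. Indeed, if $\tau\notin Z$ then $\tau\in\rho$, and if $\tau\in Z$ then $\si_{V'}(\tau)=q(\tau)-1$.

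\smallskip
{\em Step 1: for each $\ep'$, the set $\Ga'=\bigcup_{\rho\in\Pi}\Ga^{\ep'}_{m-1}(q_\rho)$ is connected.}
By \eqref{specV'}, $\rho$ is a continuous function on $\Ga'$. Its fibers are nonempty and connected by induction, and $\Pi$ is connected by Lemma \ref{L:box}. It remains to show that this function is open.

Take $(B',D')\in\Ga^{\ep'}_{m-1}(q_\rho)$, so that $\si_{U|\cK'}=p'$ and $\si_{V'|\cK'}=q_\rho$. If $\tilde\rho\in\Pi$ is close to $\rho$, a small change of rotation angles turns $V'|\cK'$ into an orthogonal map with divisor $q_{\tilde\rho}$. Lemma \ref{L:subm}, applied to $U|\cK'$, shows that this map is conjugate to the matrix $V$ of a nearby controllable pair on $\cK'$. Regarded as a pair on $\BR^n$, the latter lies in $\Ga_{m-1}(q_{\tilde\rho})$, and by continuity it has the signs $\ep'$. This proves openness.

\smallskip
{\em Step 2: the set $\Ga^\circ_{\ep,\ep'}$ of pairs \eqref{generic} with $(B',D')\in\Ga'$ that lie in $\Ga_m^\ep(q)$ is nonempty and connected.}
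By \eqref{specV'}, $\rho_J$ is the only point of $\supp\si_{V'}$ in the gap $J$, and $\si_{V'}(\rho_J)=1+h(\rho_J)$. So the spaces $\cH_{\rho_J}(V')$ depend continuously on $(B',D')\in\Ga'$, as do the coefficients of $f_\rho$. The sets $\BS(V',f_\rho)$ therefore form a locally trivial bundle over $\Ga'$. A factor of the fiber is disconnected exactly when $\rho_J=\tau$ and $h(\tau)=0$, that is, when it belongs to an index $\tau$ of $\ep$.

Fix $(B',D')$ and such an index $\tau$, and let $\xi$ span $\cH_\tau(V')$. The number $\Pf K_\tau$ for the pair $\Lambda(B',D',u,x)$ does not depend on $x$. It is linear in $u\in\BR^n$, because for $x=0$ the vector $u$ enters only the last row and column of $K_\tau$, and does so linearly. If $u\perp\xi$ and $u\neq0$, then $\xi\in\cH_\tau(R_uV')$, so the Pfaffian vanishes by Lemma \ref{L:Pf}. It does not vanish on $\BS(V',f_\rho)$. Hence it is a nonzero multiple of $u^T\xi$.

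Consequently, prescribing $\ep$ selects an open subset of the bundle that meets every fiber in exactly one component. By Step 1 this subset is connected. The set $\Ga^\circ_{\ep,\ep'}$ is a continuous image of its product with $(0,\infty)\times\BR^{m-1}$.

\smallskip
{\em Step 3: some $SL_m(\BR)$-orbit in $\Ga_m^\ep(q)$ meets $\Ga^\circ_{\ep,\ep'}$ for every $\ep'$.}
For an index $\tau$ of $\ep'$ we have $G^\times_\tau=y_\tau y_\tau^T$ with $0\neq y_\tau\in\BR^m$. Choose $(B,D)\in\Ga^\ep_m(q)$ for which the vectors $y_\tau$ are linearly independent. If $\ep'$ has at most one index, any pair will do. If it has two, then $\ep$ has none; we apply Lemma \ref{L:indep} to $(q,p)$, invert the resulting function and use Lemma \ref{L:real}(ii).

For $T\in SL_m(\BR)$ put $v=T^{-T}e_m$. Every nonzero $v$ occurs, as $m\geq2$. Let $\tau$ be an index of $\ep'$, and let $K'_\tau$ belong to the truncation of $(B,D)\cdot T$. The number $\Pf K'_\tau$ is an alternating multilinear function of the first $m-1$ columns of $T$. So it is a linear function $\ell_\tau(v)$ of their vector of cofactors, which is $v$.

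Suppose $y_\tau^Tv\neq0$. Then $Cv\neq0$ and $v^TF^{-1}v$ has a pole at $\tau$. By Lemma \ref{L:port}, the truncation lies in $\cR_{m-1}$ and $\si_{V'}(\tau)=\si_V(\tau)-1=0$. So $\ell_\tau(v)\neq0$ by Lemma \ref{L:Pf}. It follows that $\ell_\tau(v)$ is a nonzero multiple of $y_\tau^Tv$. The forms $\ell_\tau$ are thus linearly independent, and they take every combination of signs on the dense set $\Omega$ of Proposition \ref{P:step}. This proves Step 3.

\smallskip
By Steps 2 and 3, the sets $\Ga^\circ_{\ep,\ep'}$ with $\ep$ fixed lie in one component of $\Ga_m^\ep(q)$. By Proposition \ref{P:step}, every $SL_m(\BR)$-orbit in $\Ga_m^\ep(q)$ meets one of them. So $\Ga_m^\ep(q)$ is connected.
\end{proof}

\begin{proof}[\bf Proof of part (ii) of Theorem \ref{T:structure}]
Take $\si_U=p$, so that $h=0$. By Lemma \ref{L:real}(ii) and Proposition \ref{P:conn}, $\PRO_m(p,q)$ is the union of the images of the sets $\Ga_m^\ep(q)$, and these images are nonempty and connected. For $\tau\in\cT$ we have $K_\tau=F(\tau)$, so $\ep_\tau$ is the sign of $\Pf F(\tau)$, which is locally constant on $\PRO_m(p,q)$.

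Any other index $\tau$ of $\ep$ has $p(\tau)>0$. Take $0\neq\xi\in\cH_\tau(U)$. As $R_\xi$ commutes with $U$, replacing $B$ by $R_\xi B$ does not change $F$. It reverses $\ep_\tau$ and leaves the other sign, if there is one, unchanged. So the image of $\Ga_m^\ep(q)$ depends only on the $\ep_\tau$ with $\tau\in\cT$.
\end{proof}

\section{The number of gyrators}\label{S:gyr}

For $F\in\PRO_m$, let $\gamma(F)$ be half the rank of $F-F^T$ over the field of rational functions. This is the number of gyrators needed to synthesize $F$; cf.\ \cite{A73}. In particular, $\gamma(F)=0$ means that $F$ is reciprocal. The splitting into alternating sequences in the next proof is similar to the one used for determinants in \cite{R22}.

\begin{theorem}\label{T:gyr}
Let $(p,q)$ be $m$-admissible and put $\gamma_\tau=\frac12(m-p(\tau)-q(\tau))$. Then
\[
\min\{\gamma(F):F\in\PRO_m(p,q)\}=\max\{\gamma_0,\gamma_\infty\}.
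\]
The minimum is attained by a block diagonal function with $\max\{\gamma_0,\gamma_\infty\}$ blocks of size two and all other blocks of size one. In particular, $\PRO_m(p,q)$ contains a reciprocal function if and only if $p(0)+q(0)=p(\infty)+q(\infty)=m$.
\end{theorem}

\begin{proof}[\bf Proof]
Let $F\in\PRO_m(p,q)$, and expand $F=G_0/z+D_0+O(z)$ and $F^{-1}=G_0^\times/z+D_0^\times+O(z)$. The constant term of $FF^{-1}=I$ reads $G_0X+D_0D_0^\times+YG_0^\times=I$ for certain matrices $X$ and $Y$. So $\rank D_0\geq2\gamma_0$. Since $F-F^T=2D_0+O(z)$, we get $\gamma(F)\geq\gamma_0$. Passing to $F(1/z)$ interchanges $0$ and $\infty$. This gives $\gamma(F)\geq\gamma_\infty$, and allows us to assume $\gamma_0\geq\gamma_\infty$ below.

We construct $m$ step functions $s_1,\ldots,s_m$ on $(0,\infty)$ with sum $s$. They take the values $\pm1$, except at their sign changes, where they are $0$. Initially, let $\gamma_0+q(0)$ of them be positive and $\gamma_0+p(0)$ negative. Proceed from left to right. Just before a point $\om$, the number of positive functions is $\frac12(m+s(\om-))$ and the number of negative ones is $\frac12(m-s(\om-))$. By \eqref{adm} these numbers are at least $p(\om)$ and $q(\om)$, respectively. Let $p(\om)$ positive functions change sign at $\om$, and assign poles $\pm i\om$ to each. Let $q(\om)$ negative functions change sign, and assign zeros $\pm i\om$ to each. In the end $\gamma_\infty+p(\infty)$ functions are positive and $\gamma_\infty+q(\infty)$ are negative.

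Let $n_{ab}$ be the number of functions with initial sign $a$ and final sign $b$. We can form $\min(n_{++},n_{--})+\min(n_{+-},n_{-+})$ disjoint pairs whose members have opposite signs at both ends. This is the least of the four numbers
\[
n_{++}+n_{+-},\quad n_{--}+n_{-+},\quad n_{++}+n_{-+},\quad n_{--}+n_{+-},
\]
each of which is at least $\gamma_\infty$. Form $\gamma_\infty$ such pairs, and then $\gamma_0-\gamma_\infty$ further pairs with opposite initial signs. To each unpaired function assign a zero at $0$ if it starts positive, and a pole at $0$ otherwise. To each function outside the first $\gamma_\infty$ pairs assign a pole at $\infty$ if it ends positive, and a zero at $\infty$ otherwise. All of $p$ and $q$ has now been distributed.

For each pair, the odd extension of the sum of its members satisfies \eqref{jump} for the divisors assigned to the pair, and these divisors are $2$-admissible. In the same way, the divisors assigned to an unpaired function are $1$-admissible. Theorem \ref{T:exist} provides a block for each of them. The direct sum $F$ of these blocks lies in $\PRO_m(p,q)$ and has $\gamma(F)\leq\gamma_0$.
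\end{proof}

We end with a case in which the manifold of Theorem \ref{T:structure} can be written down.

\begin{example}
Let $m=2$, $p=\one_{\{-1,1\}}$ and $q=\one_{\{-\nu,\nu\}}$ with $0<\nu<\infty$. This pair is $2$-admissible for every $\nu$, and Theorem \ref{T:structure} gives a manifold of dimension three with four components. With $L=\sbm{0&1\\-1&0}$, the functions with pole divisor $p$ are
\[
F(z)=dL+\frac{zQ+rL}{z^2+1},\qquad d,r\in\BR,\quad Q\in\BR^{2\times2},\quad 0\neq Q\geq0,\quad\det Q=r^2.
\]
One computes
\[
\det F(z)=\frac{d^2z^2+(d+r)^2}{z^2+1},\qquad\Pf F(0)=d+r,\qquad\Pf F(\infty)=d.
\]
So $F\in\PRO_2(p,q)$ precisely when $d\neq0$ and $d+r=\pm\nu d$. The signs of $d$ and $d+r$ distinguish the four components. In each of them $d$ runs through a half-line and $Q$ through a surface.

For $\nu\neq1$ this surface is one sheet of a hyperboloid. For $\nu=1$ the poles and zeros coincide. On the two components with $r=0$ the surface is then the cone $\{Q\geq0:\det Q=0\}$ without its vertex. The missing vertex is the constant function $dL$, in which the poles and zeros have cancelled. Thus the topology of the components changes at $\nu=1$, while their number and dimension do not.
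\end{example}

\end{document}
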